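# RELAXATION SCHEDULES OF NEARLY LINEAR LENGTH FOR NONSINGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioners $I+S$ are commonly used to accelerate relaxation methods for Z-matrices. We prove that for nonsingular M-matrices relaxation can be made nearly optimal with no preconditioner, provided that the order of the steps and their real relaxation factors may be chosen freely for the given matrix. Let $A$ be a nonsingular M-matrix of order $n\ge2$ with unit diagonal and $m$ nonzero entries. Then there is a list of $O(n\log^4n)$ steps $x_j\leftarrow x_j+\omega(b-Ax)_j$, costing $O(m\log^4n)$ operations, whose iteration matrix has spectral radius at most $1/2$. If $A$ is symmetric, the list halves the energy norm of every error. The constants are absolute. The factors and the intermediate growth are polynomially bounded in $n$, $\|A^{-1}\|_\infty$ and the reciprocal of the smallest nonzero $|a_{ij}|$. With factors in $[0,2]$, halving the energy norm can require order $n^2$ steps. The result is an existence theorem: the cost of finding the list is not counted.

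AMS Mathematics Subject Classification: 65F10, 65F08, 60J10.

Key words and phrases: Z-matrix, M-matrix, relaxation, AOR method, preconditioner, random walk.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U, \tag{1}$$

where $L\ge0$ and $U\ge0$ are strictly lower and strictly upper triangular matrices of order $n\ge2$. This Z-matrix is a nonsingular M-matrix exactly when $\rho(L+U)<1$. The AOR method [1] has the iteration matrix

$$L_{r,w}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU].$$

It reduces to SOR for $r=w$, and to the Gauss-Seidel method for $r=w=1$.

To accelerate it, one applies it to $PAx=Pb$ with $P=I+S$. Noutsos and Tzoumas [2] place one entry of each row of $L+U$ in $S$. Wang, Zhang and Tan [3] take all the entries, $P'=I+L+U$, and compare the two choices. Writing $\bar L_{r,w}$ for the AOR matrix of $PA$, the basic comparison result is the following.

**Theorem** ([4]; see [5, Theorem 2.2])**.** Let $A$ in (1) be nonsingular, $0\le S\le L+U$, $0\le r\le w\le1$ and $w\ne0$. If $\rho(L_{r,w})<1$, then $\rho(\bar L_{r,w})\le\rho(L_{r,w})$.

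Such results order the methods, but do not say how fast relaxation can become. We determine this up to logarithmic factors, and find that $S=0$ is enough.

A *relaxation step* $(j,\omega)$, with $\omega$ real, replaces $x_j$ by $x_j+\omega(b-Ax)_j$. It multiplies the error by

$$R_j(\omega)=I-\omega e_je_j^TA,$$

where $e_j$ is the $j$th unit vector. A *schedule* of length $N$ is a list $(j_1,\omega_1),\dots,(j_N,\omega_N)$. Its iteration matrix is

$$T=R_{j_N}(\omega_N)\cdots R_{j_1}(\omega_1).$$

Its *work* is $\sum_tm_{j_t}$, where $m_j$ is the number of nonzero entries in row $j$ of $A$. We put $m=\sum_jm_j$. An SOR sweep is a schedule of length $n$ and work $m$. Any schedule with $\rho(T)<1$ must relax every unknown, so it has at least this length and work.

Our main result, Theorem 4.1, is that every nonsingular M-matrix has a schedule with

$$\text{length }O(n\log^4n),\qquad\text{work }O(m\log^4n),\qquad\rho(T)\le\tfrac12 .$$

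These bounds do not depend on the conditioning of $A$. The method uses only the original equations and the current vector $x$. Section 5 shows that the corresponding energy norm bound fails if the factors must lie in $[0,2]$, and also if the unknowns must be relaxed in the natural cyclic order.

The earlier acceleration results for relaxation that we know are of square-root type or concern special matrices. Young's optimal SOR [6] and Jacobi schedules with large factors [7] are of the first kind. Ishiwata and Muroya [8] obtain spectral radius zero for tridiagonal matrices by giving each unknown its own factor.

Solvers with nearly linear work are known for symmetric diagonally dominant matrices [9, 10], directed Laplacians [11] and M-matrices [12]. They use auxiliary matrices or factorizations. The solver of [13] relaxes cycles in the space of flows, and multigrid can be viewed as Gauss-Seidel on an enlarged system [14]. Our point is that nearly linear work is attainable by point relaxation on (1) itself. Unlike [9–13], we give no bound on the set-up time.

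The proof has two parts. Section 2 simulates a preconditioned Gauss-Seidel step by relaxation steps whenever the row of the preconditioner has a suitably connected support. It computes a quantity and then undoes the computation, in the spirit of Ben-Or and Cleve [15]. Section 3 constructs such rows from random walks. Walks stopped at previously treated unknowns are due to Qian and Sapatnekar [16], and repeated Monte Carlo correction goes back to Halton [17]. Our use of random ranks follows Cohen [18].

Throughout, $\log$ has base 2, implied constants are absolute, and $\|\cdot\|$ is the maximum norm. For symmetric $A$, $\|z\|_A=(z^TAz)^{1/2}$. For a nonsingular M-matrix (1) we put

$$K=\frac{n\,\|A^{-1}\|}{\min\{|a_{ij}|:a_{ij}\ne0\}}\ \ge n. \tag{2}$$

The number $K$ enters the growth bounds of Theorem 4.1, but not the length or the work.

## 2. Simulation of preconditioned Gauss-Seidel steps by relaxation steps

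We begin with a normalization.

**Lemma 2.1.** Let $A$ in (1) be a nonsingular M-matrix. There are a diagonal matrix $V$ with $I\le V\le KI$ and a vector $\mu$ such that $V^{-1}AV=I-Q$ satisfies:

(1) $Q\mathbf 1\le(1-1/K)\mathbf 1$, and every nonzero entry of $Q$ is at least $1/K$;

(2) $\mu^TQ\le\mu^T$, and $1\le\mu_u\le K^2$ for all $u$;

(3) if $A$ is symmetric, then $\operatorname{diag}(\mu)(I-Q)=VAV$.

*Proof.* Put $v=A^{-1}\mathbf 1$, $v^*=A^{-T}\mathbf 1$, $V=\operatorname{diag}(v)$ and $\mu_u=v_uv_u^*$. Since $A^{-1}\ge I$, we have $1\le v_u\le\|A^{-1}\|$ and $1\le v_u^*\le n\|A^{-1}\|$. The assertions follow from (2) and

$$V^{-1}AV\mathbf 1=V^{-1}\mathbf 1,\qquad\mu^TV^{-1}AV=v^T,$$

together with $v^*=v$ in the symmetric case. □

The similarity by $V$ carries each $R_j(\omega)$ to the corresponding matrix for $V^{-1}AV$. *In the rest of this section and in Section 3, $A=I-Q$ denotes the scaled matrix, $Q=(q_{uv})$, and $K$ keeps its original value.*

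For a vector $p$, put

$$E_i(p)=I-e_ip^TA.$$

If $p^T$ is row $i$ of a preconditioner $P$, scaled so that $p^TAe_i=1$, then $E_i(p)$ is the error matrix of the $i$th Gauss-Seidel step for $PA$. Since $a_{jj}=1$, we also have

$$R_j(1-\lambda)R_j(1-\lambda')=R_j(1-\lambda\lambda'). \tag{3}$$

**Definition 2.1.** A set $J$ is *rooted at $i$* if it can be listed as $u_0=i,u_1,\dots,u_l$ so that each $k\ge1$ has some $j<k$ with $q_{u_ju_k}>0$.

**Definition 2.2.** A *segment* of a sequence of matrices is a product of consecutive members, with later members on the left. A schedule is *$M$-bounded* if all its factors have modulus at most $M$ and all segments of its matrices $R_{j_t}(\omega_t)$ have norm at most $M$.

Fix a rooted set $J$ and such a listing. Let $f$ be a vector that is positive on $J$ and zero elsewhere, with $f_i=1$. Define

$$\varphi_k=\sum_{j<k}f_{u_j}q_{u_ju_k},\qquad\omega_k=f_{u_k}/\varphi_k\qquad(1\le k\le l).$$

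Call $f$ *admissible* if $1/2\le f_u\le10K$ on $J$ and every $\omega_k$ lies in $(0,1/2]\cup[K,\infty)$.

**Lemma 2.2.** Let $f$ be admissible, and put $\omega_k'=\omega_k/(\omega_k-1)$ and

$$W=R_{u_1}(\omega_1)\cdots R_{u_l}(\omega_l),\qquad W^{-1}=R_{u_l}(\omega_l')\cdots R_{u_1}(\omega_1').$$

Then:

(1) $e_i^TAW=f^TA$;

(2) the vector $y=W^{-1}e_i$ satisfies $\|y\|=1$ and $(Ay)_i\ge1/K$;

(3) both schedules are $K^{O(1)}$-bounded.

*Proof.* The formula for $W^{-1}$ follows from equation (3). Let $f^{(k)}$ be the restriction of $f$ to $u_0,\dots,u_k$. Then $f^{(k-1)T}Ae_{u_k}=-\varphi_k$, so

$$f^{(k-1)T}A\,R_{u_k}(\omega_k)=f^{(k)T}A.$$

Since $f^{(0)}=e_i$, this proves part (1).

A step of $W^{-1}$ replaces a coordinate $z_u$, not changed before, by $(1-\omega_k')z_u+\omega_k'(Qz)_u$. Admissibility gives

$$|1-\omega_k'|\le2,\qquad|\omega_k'|\,\|Q\|\le1.$$

Starting from $e_i$, every replaced coordinate is initially zero. Hence $y_i=1$, $\|y\|=1$ and $(Ay)_i\ge1-\|Q\|\ge1/K$. This proves part (2). For an arbitrary starting vector, each step raises the norm by at most twice the initial norm. So the segments of $W^{-1}$ have norm at most $2n+1$, and its factors have modulus at most 2.

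For $W$, we have $\varphi_k\ge1/(2K)$ and hence $\omega_k\le20K^2$. Apply a segment of $W$ to a vector $z$ with $\|z\|\le1$, and let $\theta_k$ be the change of coordinate $u_k$. With indices restricted to the segment,

$$\theta_k=\omega_k\Big(-(Az)_{u_k}+\sum_{j>k}q_{u_ku_j}\theta_j\Big).$$

Thus $s_k=\varphi_k|\theta_k|$ satisfies

$$s_k\le2f_{u_k}+\sum_{j>k}\frac{f_{u_k}q_{u_ku_j}}{\varphi_j}\,s_j .$$

The matrix on the right is nonnegative and strictly triangular, with column sums at most 1. Summing its Neumann series gives $\sum_ks_k\le n\sum_k2f_{u_k}\le20K^3$. Therefore $|\theta_k|\le40K^4$. □

**Theorem 2.1.** Let $J$ be rooted at $i$. Let $p$ be a real vector supported on $J$, with $p^TAe_i=1$, and let $M\ge\max\{K,\|p\|\}$. There is an $M^{O(1)}$-bounded schedule that relaxes only indices in $J$, each at most seven times, and whose iteration matrix $Y$ satisfies

$$\|Y-E_i(p)\|\le1/M.$$

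*Proof.* For any vector $f$, put $\bar f=f-(f^TAe_i)e_i$. This map is linear, $\bar e_i=0$, and $\bar f^TAe_i=0$. Consequently, for every vector $g$,

$$E_i(\bar f)E_i(g)=E_i(\bar f+g). \tag{4}$$

Let $f$ be admissible, with $W$ and $y$ as in Lemma 2.2. Put $a=(Ay)_i$ and $c=f^TAe_i$. For real $\eta$ and $0<\lambda\le1$, consider the schedule with matrix

$$Y_f(\eta)=R_i(1-\lambda^{-1})\,W^{-1}R_i(\eta\lambda/a)\,W\,R_i(1-\lambda).$$

It relaxes $i$ three times and each other index of $J$ twice. By Lemma 2.2, the three middle matrices multiply to $I-(\eta\lambda/a)yf^TA$. The two outer matrices are inverse to each other, and

$$R_i(1-\lambda^{-1})y=y-ae_i+\frac a\lambda e_i,\qquad f^TAR_i(1-\lambda)=(\bar f+\lambda ce_i)^TA.$$

Hence

$$Y_f(\eta)=I-\eta\Big(e_i+\lambda\big(\tfrac1ay-e_i\big)\Big)(\bar f+\lambda ce_i)^TA.$$

Since $a\ge1/K$ and $\|y\|=1$, it follows that

$$\|Y_f(\eta)-E_i(\eta\bar f)\|\le\lambda M^{O(1)}\qquad(|\eta|\le4M). \tag{5}$$

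We now express $\bar p$ through two admissible vectors. Put $f_i=1$. For $k=1,\dots,l$ in turn, put $f_{u_k}=1$ if $\varphi_k\ge4$, and $f_{u_k}=8K$ otherwise. Then each $\omega_k$ is at most $1/4$ or at least $2K$. Set

$$f'=f+\frac{p-p_ie_i}{4M}.$$

On $J$ we have $3/4\le f'_u/f_u\le5/4$. The factors belonging to $f'$ therefore differ from those of $f$ by ratios in $[3/5,5/3]$, and both vectors are admissible.

Now $4M(\bar f'-\bar f)=\bar p=p-e_i$ and $R_i(1)=E_i(e_i)$. By (4),

$$E_i(4M\bar f')\,E_i(-4M\bar f)\,R_i(1)=E_i(p).$$

Take $Y=Y_{f'}(4M)\,Y_f(-4M)\,R_i(1)$. By (5), the required accuracy holds for $\lambda=M^{-C}$ with a sufficiently large absolute constant $C$. The schedule consists of seven single steps at $i$ and four schedules from Lemma 2.2. Each of these eleven pieces is $M^{O(1)}$-bounded, and hence so is their concatenation. □

**Remark 1.** Row $i$ of every preconditioner $I+S$ with $0\le S\le L+U$ has support rooted at $i$. So Theorem 2.1 covers the Gauss-Seidel steps of [2–5]. It also covers rows that reach far from $i$, and these are the rows we need.

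## 3. Convergence results for Gauss-Seidel steps with random-walk preconditioners

Add an absorbing state $0$, with $q_{u0}=1-\sum_{v\ge1}q_{uv}$, and let $X_t$ be the resulting Markov chain. It is absorbed with probability at least $1/K$ at each step. All stopping times below therefore have geometric tails, and optional stopping applies.

A vector is regarded as a function on $\{0,\dots,n\}$ that vanishes at $0$. The indicator $1_{<i}$ includes the state $0$. For any function $F$ and $u\ge1$, put

$$\Delta F(u)=F(u)-\sum_{v=0}^nq_{uv}F(v),\qquad\Gamma F(u)=\sum_{v=0}^nq_{uv}\big(F(v)-F(u)\big)^2 .$$

Write $\langle p,F\rangle=\sum_up_u\Delta F(u)$. This vanishes on constants, and $\langle p,z\rangle=p^TAz$ for vectors $z$.

Let $\tau_i$ be the first time at which $X_t<i$. Define

$$g_i(u)=\mathbb E_i\#\{t<\tau_i:X_t=u\},\qquad G_i=g_i(i),$$

$$h_i(u)=\mathbb P_u(X\text{ visits }i\text{ before }\tau_i).$$

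Then $1\le G_i\le\sum_ug_i(u)\le K$. Optional stopping gives

$$c_i(F):=\langle g_i,F\rangle=F(i)-\mathbb E_iF(X_{\tau_i}). \tag{6}$$

Let $h_i^*$ be defined like $h_i$ for the reversed substochastic matrix $q^*_{uv}=\mu_vq_{vu}/\mu_u$. Consider the expected number of visits to $i$ by the reversed chain started at $u$, before it leaves $\{i,\dots,n\}$. It equals $h_i^*(u)G_i$, and by reversing paths it also equals $\mu_ig_i(u)/\mu_u$. Thus

$$\gamma_ig_i(u)=\mu_uh_i^*(u),\qquad\text{where }\gamma_i=\mu_i/G_i. \tag{7}$$

To control length and work together, give $u$ the weight $\nu_u=m_u+m/n$, and let $\nu(J)=\sum_{u\in J}\nu_u$. The total weight is $2m\le2n^2$. Put

$$\Lambda_i=\max_{v\ge i}\ \mathbb E_v\,\nu(\{X_t:t<\tau_i\}).$$

These objects depend on the numbering of the unknowns, which we are free to choose.

**Lemma 3.1.** Let $H=\log(16nm)$. The unknowns can be numbered so that

$$\sum_ih_i^*(u)\le H\quad\text{for all }u,\qquad\sum_i\Lambda_i=O(m\log^2n).$$

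*Proof.* Take independent exponential variables $\zeta_u$ with rates $\nu_u$, and number the unknowns by increasing $\zeta_u$.

Fix a list $u_1,\dots,u_l$ of distinct unknowns, and put $s_k=\nu_{u_1}+\dots+\nu_{u_k}$ and $M_k=\min_{j\le k}\zeta_{u_j}$. Let $Y$ count the indices $k$ with $\zeta_{u_k}=M_k$, and let $Z=\max_ks_kM_k$.

The minimum of independent exponential variables is independent of their ranking. Hence the events counted by $Y$ are independent, with probabilities $\nu_{u_k}/s_k$. Also, each $s_kM_k$ is exponential with rate 1. Therefore

$$\mathbb E\,2^Y=\prod_k\Big(1+\frac{\nu_{u_k}}{s_k}\Big)\le2\prod_{k\ge2}\frac{s_k}{s_{k-1}}\le4m,\qquad\mathbb E\,e^{Z/2}\le2n.$$

Apply this to the unknowns visited by a walk independent of $\zeta$, listed in order of first visit. Given $\zeta$, the mean of $Y$ for the reversed walk from $u$ is $\sum_ih_i^*(u)$. Let $Z_v$ be the mean of $Z$, given $\zeta$, for the original walk from $v$. By Jensen's inequality, Markov's inequality and a union bound, each of the statements

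$$\max_u\sum_ih_i^*(u)\le H,\qquad\max_vZ_v\le2\ln(8n^2)$$

fails with probability at most $1/4$. Moreover,

$$\mathbb E\min\{2m,1/\zeta_u\}\le\int_0^{2m}\min\{1,\nu_u/s\}\,ds\le\nu_u(1+\ln2m).$$

So $\sum_u\min\{2m,1/\zeta_u\}\le8m(1+\ln2m)$ also fails with probability at most $1/4$. Fix $\zeta$ for which all three statements hold.

The set $\{X_t:t<\tau_i\}$ is an initial part $u_1,\dots,u_k$ of the list of the walk, with $M_k\ge\zeta_i$. Its weight is at most $Z/\zeta_i$, and also at most $2m$. Hence

$$\Lambda_i\le2\ln(8n^2)\min\{2m,1/\zeta_i\}.$$

Summing over $i$ completes the proof. □

Fix this numbering, and define

$$\|z\|_*^2=\sum_i\gamma_ic_i(z)^2,$$

$$D_i(F)=\sum_ug_i(u)\Gamma F(u)+\mathbb E_i\big(F(X_{\tau_i})-F(i)\big)^2 .$$

The first term of $D_i(F)$ is the expected sum of the squared increments of $F$ along the walk from $i$ up to time $\tau_i$. The function $\sqrt{D_i}$ is a seminorm that vanishes on constants.

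**Lemma 3.2.**

(1) Every vector satisfies $z=\sum_jc_j(z)h_j$, and $c_i(h_j)=\delta_{ij}$.

(2) The norms $\|\cdot\|_*$ and $\|\cdot\|$ agree up to factors $K^{O(1)}$.

(3) If $\operatorname{diag}(\mu)A$ is symmetric, then $\|z\|_*^2=z^T\operatorname{diag}(\mu)Az$.

(4) $\sum_i\gamma_iD_i(h_j)\le5H\gamma_j$ for every $j$.

*Proof.* The function $h_j$ vanishes below $j$, equals 1 at $j$, and satisfies $\Delta h_j(u)=0$ for $u>j$. The second expression in (6) gives $c_i(h_j)=\delta_{ij}$ for $i\le j$, and the first gives it for $i>j$. This proves part (1).

Part (2) follows from $|c_i(z)|\le2\|z\|$, $\|z\|\le\sum_j|c_j(z)|$ and $1/K\le\gamma_i\le K^2$.

From $c_j(h_j)=1$ we get $\Delta h_j(j)=1/G_j$. Therefore

$$h_i^T\operatorname{diag}(\mu)Ah_j=\gamma_j\delta_{ij}\qquad(i\ge j), \tag{8}$$

which proves part (3).

For a vector $z$ we have $\Gamma z(u)=2z_u(Az)_u+\sum_vq_{uv}z_v^2-z_u^2$. Since $\mu^TQ\le\mu^T$, equation (8) gives $\sum_u\mu_u\Gamma h_j(u)\le2\gamma_j$. By (7) and Lemma 3.1,

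$$\sum_i\gamma_i\sum_ug_i(u)\Gamma h_j(u)\le2H\gamma_j.$$

The second term of $D_i(h_j)$ is 0 for $i<j$ and 1 for $i=j$. For $i>j$ it equals the first term, because $h_j(X_t)$ is a martingale up to $\tau_i$. The total is at most $(4H+1)\gamma_j\le5H\gamma_j$. □

One Gauss-Seidel sweep with the rows $g_i$ would solve the system exactly, but these rows can be dense. We replace them by sparse unbiased estimates. During a sweep, the coordinates below $i$ are new and those above $i$ are old, and the two groups may differ greatly. The estimate must therefore be exact on $1_{<i}$, $e_i$ and $1_{>i}$ separately.

**Lemma 3.3.** For every $i$ and every integer $k\ge128$ there are a random set $J$ rooted at $i$ and a random vector $p$ supported on $J$, with finite second moments, having the following properties. Put $\xi(F)=\langle p,F\rangle-c_i(F)$.

(1) $p^TAe_i=1$ always, and $\mathbb Ep=g_i$.

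(2) For every $F$, both $\mathbb E\,\xi(F1_{<i})^2$ and $\mathbb E\,\xi(F1_{>i})^2$ are at most $200D_i(F)/k$.

(3) $\mathbb E\,\nu(J)\le18k\Lambda_i$ and $\mathbb E\|p\|\le5K$.

*Proof.* Let $\alpha=\sum_{u>i}q_{iu}$. If $\alpha=0$, take $J=\{i\}$ and $p=g_i=e_i$. Assume from now on that $\alpha>0$.

*Step 1: one excursion.* Choose $Y_1=u>i$ with probability $q_{iu}/\alpha$. Continue the chain until the first time $\theta$ with $Y_\theta\le i$. Put

$$\ell=\sum_{1\le t<\theta}e_{Y_t},\qquad\sigma=\sum_{1\le t<\theta}\ \sum_{v=0}^iq_{Y_tv},\qquad\pi=G_i(\sigma e_i+\alpha\ell).$$

The variable $1-\sigma$ is the sum of the martingale differences $1_{\{Y_{t+1}\le i\}}-\sum_{v\le i}q_{Y_tv}$. Hence $\mathbb E\sigma=1$ and $\operatorname{Var}\sigma\le\mathbb E\sigma=1$.

Each visit of $X$ to $i$ before $\tau_i$ is followed by such an excursion with probability $\alpha$, so $\mathbb E\pi=g_i$. Also,

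$$\langle\pi,1_{>i}\rangle=G_i(-\sigma\alpha+\alpha\sigma)=0. \tag{9}$$

To bound the variance of $\langle\pi,F\rangle$, we may assume $F(i)=0$. Telescoping gives

$$G_i^{-1}\langle\pi,F\rangle-\Delta F(i)=(\sigma-1)\Delta F(i)+\alpha F(Y_1)-\alpha F(Y_\theta)+\alpha Z,$$

where $Z=\sum_{1\le t<\theta}\big(F(Y_{t+1})-\sum_vq_{Y_tv}F(v)\big)$ is a sum of martingale differences. The second moments of the four terms on the right are at most, respectively,

$$\Gamma F(i),\qquad\Gamma F(i),\qquad G_i^{-1}\mathbb E_iF(X_{\tau_i})^2,\qquad G_i^{-1}\sum_{u>i}g_i(u)\Gamma F(u).$$

Here we used $\alpha^2\le\alpha$, the equality $g_i(u)=G_i\alpha\,\mathbb E\ell_u$ for $u>i$, and

$$\mathbb E_iF(X_{\tau_i})^2=G_i\Big(\sum_{v<i}q_{iv}F(v)^2+\alpha\,\mathbb EF(Y_\theta)^2\Big).$$

The four bounds add up to at most $2D_i(F)/G_i$. Thus $\operatorname{Var}\langle\pi,F\rangle\le8G_iD_i(F)$.

*Step 2: averaging and normalization.* Let $\hat\pi$ be the average of $k\lceil G_i\rceil$ independent copies of $\pi$. Then

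$$\operatorname{Var}\langle\hat\pi,F\rangle\le8D_i(F)/k.$$

By (9), $d:=\langle\hat\pi,e_i\rangle=\langle\hat\pi,1_{\ge i}\rangle$. Since $D_i(1_{\ge i})=2$, we have $\mathbb Ed=1$ and $\operatorname{Var}d\le16/k$. Chebyshev's inequality gives $\mathbb P(d\ge1/2)\ge1/2$.

Let $(\hat\pi',d')$ be an independent copy, conditioned on $d'\ge1/2$. This conditioning at most doubles the mean of a nonnegative variable. Define

$$p=\hat\pi+(1-d)\,\hat\pi'/d'.$$

Let $J$ consist of $i$ and all indices above $i$ visited by the excursions in $\hat\pi$ and $\hat\pi'$. This set is rooted at $i$. Part (1) is immediate.

If $c_i(F)=0$, then independence gives

$$\mathbb E\,\xi(F)^2\le2\Big(\frac8k+\frac{16}k\cdot4\cdot\frac{16}k\Big)D_i(F)\le\frac{32}kD_i(F). \tag{10}$$

*Step 3: the two parts of a function.* The functional $\xi$ vanishes on constants, on $e_i$ and on $1_{>i}$. It therefore vanishes on $1_{<i}$ as well. For arbitrary $F$, put

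$$F^-=\big(F-\mathbb E_iF(X_{\tau_i})\big)1_{<i},\qquad F^+=\big(F-F(i)\big)1_{>i}.$$

Then $\xi(F1_{<i})=\xi(F^-)$, $\xi(F1_{>i})=\xi(F^+)$ and $c_i(F^\pm)=0$.

For every constant $a$,

$$D_i\big((F-a)1_{<i}\big)=2\,\mathbb E_i\big(F(X_{\tau_i})-a\big)^2.$$

Hence $D_i(F^-)\le2D_i(F)$. Since $F^+=F-F(i)-(F-F(i))1_{<i}$, the triangle inequality gives $D_i(F^+)\le(1+\sqrt2)^2D_i(F)\le6D_i(F)$. Part (2) now follows from (10).

*Step 4: size.* Let $s_u$ be the probability that one excursion visits $u>i$. Let $J_0$ consist of $i$ and the indices above $i$ visited by $\lceil G_i\rceil$ independent excursions. Then

$$\mathbb E\,\nu(J)\le3k\,\mathbb E\,\nu(J_0),\qquad\mathbb P(u\in J_0)\le\min\{1,\lceil G_i\rceil s_u\}.$$

If $\alpha\le1/2$, then $G_i\le1/(1-\alpha)\le2$. Since $\nu_i\le\Lambda_i$ and $\sum_u\nu_us_u\le\Lambda_i$, we get $\mathbb E\,\nu(J_0)\le3\Lambda_i$.

Suppose $\alpha>1/2$, and let $x_u$ be the probability that the walk from $i$ visits $u$ before $\tau_i$. Conditioning on its course up to the first return to $i$ gives

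$$x_u\ge\alpha s_u+(1-G_i^{-1}-\alpha s_u)x_u.$$

Consequently

$$x_u\ge\frac{G_is_u}{G_is_u+2}\ge\frac13\min\{1,G_is_u\}\ge\frac16\,\mathbb P(u\in J_0),$$

and $\mathbb E\,\nu(J_0)\le6\Lambda_i$. This proves the first bound in part (3).

Finally, $\hat\pi\ge0$ and $\mathbb E\sum_u\hat\pi_u\le K$. Since $\mathbb E|1-d|\le1$, we obtain $\mathbb E\|p\|\le K+4K$. □

**Theorem 3.1.** There are $N_0=O(n\log n)$ triples $(i_t,J_t,p_t)$, with $J_t$ rooted at $i_t$, $p_t$ supported on $J_t$ and $p_t^TAe_{i_t}=1$, such that:

(1) $\sum_t\nu(J_t)=O(m\log^4n)$;

(2) $T_0=E_{i_{N_0}}(p_{N_0})\cdots E_{i_1}(p_1)$ satisfies $\|T_0\|_*\le1/4$;

(3) all $p_t$, and all segments of the sequence $E_{i_t}(p_t)$, have norm at most $K^{O(1)}$.

*Proof.* Take $k=\lceil10^4H\rceil$. A *sweep from $a$* applies $E_i(p)$ for $i=a,\dots,n$, each time with a new independent vector $p$ from Lemma 3.3. Call a square integrable random vector $z$ *orthogonal* if $\mathbb E\,c_i(z)c_j(z)=0$ for $i\ne j$. Each deterministic vector $h_j$ is orthogonal.

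Let $z$ be orthogonal and independent of a sweep from $a$, and let $z'$ be the result of the sweep. By (6), $c_i$ depends only on coordinates up to $i$. So $c_i(z')=c_i(z)$ for $i<a$.

For $i\ge a$, the vector just before step $i$ is $y=z'1_{<i}+z_ie_i+z1_{>i}$. If $\xi_i$ is the functional of that step, then

$$z_i'=z_i-c_i(y)-\xi_i(y).$$

By (6), $c_i(z')-c_i(y)=z_i'-z_i$. Since $\xi_i(e_i)=0$, we obtain

$$c_i(z')=-\xi_i(y)=-\sum_{j<i}c_j(z')\,\xi_i(h_j1_{<i})-\sum_jc_j(z)\,\xi_i(h_j1_{>i}). \tag{11}$$

The functional $\xi_i$ has mean zero and is independent of all the coefficients on the right. By induction on $i$, the vector $z'$ is square integrable and orthogonal.

The cross terms within each sum in (11) therefore have mean zero. Lemma 3.3(2) gives

$$\mathbb E\,c_i(z')^2\le\frac{400}k\sum_jD_i(h_j)\big(\mathbb E\,c_j(z')^2+\mathbb E\,c_j(z)^2\big).$$

Multiply by $\gamma_i$, sum over $i\ge a$ and use Lemma 3.2(4):

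$$\sum_{i\ge a}\gamma_i\,\mathbb E\,c_i(z')^2\le\frac15\big(\mathbb E\|z'\|_*^2+\mathbb E\|z\|_*^2\big).$$

It follows that

$$\mathbb E\|z'\|_*^2\le\tfrac14\,\mathbb E\|z\|_*^2\ \text{ if }a=1,\qquad\mathbb E\|z'\|_*^2\le\tfrac32\,\mathbb E\|z\|_*^2\ \text{ for every }a. \tag{12}$$

Now perform $s=\lceil\log n\rceil+3$ sweeps from 1, so that $N_0=ns$. The vectors $h_j/\sqrt{\gamma_j}$ form an orthonormal basis for $\|\cdot\|_*$. By (12),

$$\mathbb E\|T_0\|_*^2\le\sum_j\gamma_j^{-1}\mathbb E\|T_0h_j\|_*^2\le n4^{-s}\le\frac1{128}.$$

By Lemmas 3.1 and 3.3,

$$\mathbb E\sum_t\nu(J_t)\le18ks\sum_i\Lambda_i=O(m\log^4n),\qquad\mathbb E\sum_t\|p_t\|\le5KN_0.$$

Next apply any segment to $h_j$, and imagine its last sweep completed. Each coordinate of the result of the segment is a coordinate of $h_j$ or of the vector at the end of one of the sweeps. By (12) and Lemma 3.2(2), the result has expected norm at most $K^{O(1)}$. Every $z$ is a combination of the $h_j$ with coefficients of modulus at most $2\|z\|$, and there are at most $N_0^2$ segments. So the sum of the norms of all segments has mean at most $K^{O(1)}$.

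We have bounded the means of four nonnegative random variables. By Markov's inequality, with positive probability all four are at most five times their means. Such an outcome has the required properties, since $5/128<1/16$. □

## 4. Convergence results for relaxation schedules

We return to the original matrix and prove the main result.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $A$ be a nonsingular M-matrix of order $n\ge2$ with unit diagonal and $m$ nonzero entries, and let $K$ be given by (2). Then there is a schedule with real factors, depending only on $A$, such that:

(1) its length is at most $Cn\log^4n$ and its work is at most $Cm\log^4n$;

(2) its iteration matrix satisfies $\rho(T)\le1/2$, and $\|T^j\|\le K^C2^{-j}$ for all $j\ge0$;

(3) if $A$ is symmetric, then $\|Tz\|_A\le\frac12\|z\|_A$ for every $z$;

(4) the schedule is $K^C$-bounded.

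*Proof.* Scale $A$ as in Lemma 2.1 and number the unknowns as in Lemma 3.1. Take the triples of Theorem 3.1, and let $M_0=K^{O(1)}$, $M_0\ge K$, be the bound in part (3) of that theorem.

Let $M\ge N_0M_0$. By Theorem 2.1, replace each $E_{i_t}(p_t)$ by a schedule whose matrix $Y_t$ differs from it by at most $1/M$ in norm. Concatenate these schedules. Since $\nu_u\ge m_u$ and $\nu_u\ge m/n$, the work and the length are at most

$$7\sum_t\nu(J_t)\qquad\text{and}\qquad\frac{7n}m\sum_t\nu(J_t),$$

respectively, whatever the value of $M$. This proves part (1).

Expand a segment of the $Y_t$ in the differences $Y_t-E_{i_t}(p_t)$. A term with $j$ differences has norm at most $M_0^{j+1}M^{-j}$. So the segment differs from the corresponding segment of the $E_{i_t}(p_t)$ by at most

$$M_0\big((1+M_0/M)^{N_0}-1\big)\le2N_0M_0^2/M.$$

By Lemma 3.2(2), we can choose $M=K^{O(1)}$ so that this is at most 1 and also $\|T-T_0\|_*\le1/4$. Then $\|T\|_*\le1/2$. Lemma 3.2(2) now gives part (2) for the scaled matrix.

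A segment of the whole schedule is a product of one segment of the $Y_t$ and at most two segments of schedules from Theorem 2.1. This gives part (4) for the scaled matrix.

Undoing the numbering only relabels the steps. Undoing the scaling keeps the steps and the spectrum, and changes maximum norms of matrices by a factor at most $K$. Finally, if the original $A$ is symmetric, Lemmas 2.1(3) and 3.2(3) give $\|V^{-1}z\|_*=\|z\|_A$. This proves part (3). □

Large and negative factors can be avoided at an additional cost.

**Corollary 4.1.** Let $0<\delta\le1$. Theorem 4.1 holds with all factors in $[1,2+\delta]$, if the bounds on length and work are multiplied by $O(\delta^{-1}\log K)$.

*Proof.* Consider a step $(j,\omega)$ with $\lambda=1-\omega\ne0$. Choose a positive integer $l=O(\delta^{-1}\log K)$ such that $(1+\delta)^l\ge|\lambda|$ and $(-1)^l$ is the sign of $\lambda$. By (3), the step equals $l$ steps at $j$ with factor $1+|\lambda|^{1/l}\in[1,2+\delta]$. Their partial products have the form $R_j(1-\lambda')$ with $|\lambda'|\le\max\{1,|\lambda|\}$. So the schedule remains $K^{O(1)}$-bounded. □

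**Remark 2.** Suppose that the schedule is repeated and each step commits an error of norm at most $\varepsilon$. By parts (2) and (4) of Theorem 4.1, the accumulated error never exceeds $K^{O(1)}\varepsilon$. Thus the amplification of rounding errors corresponds to a loss of $O(\log K)$ bits.

**Remark 3.** The unit diagonal is only a normalization. For a general positive diagonal $D$, apply the theorem to $D^{-1/2}AD^{-1/2}$ and use the steps $x_j\leftarrow x_j+\omega(b-Ax)_j/a_{jj}$.

## 5. Example

Let $n=2^l-1$ with $l\ge2$, and take the one-dimensional Laplacian

$$A=\operatorname{tridiag}\big(-\tfrac12,\,1,\,-\tfrac12\big).$$

Here a short schedule can be written down, and the classical restrictions rule one out.

**Theorem 5.1.** For this matrix:

(1) the AOR method with preconditioner $P'=I+L+U$ and $0\le r\le w\le1$, $w\ne0$, satisfies $\rho(\bar L_{r,w})\ge1-12\pi^2/(n+1)^2$;

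(2) a schedule with factors in $[0,2]$ and $\|T\|_A\le1/2$ has at least $(n+1)^2/20$ steps;

(3) a schedule made of sweeps in the order $1,\dots,n$, with arbitrary factors and $\|T\|_A\le1/2$, has at least $(n+1)/4$ sweeps;

(4) there is a schedule with $T=0$ and $(n+1)\log(n+1)-n$ steps.

*Proof.* (1) Write $P'A=I-(L+U)^2=\bar D-\bar L-\bar U$. Then $\bar D\ge\frac12I$, and the only nonzero entries of $\bar L$ are the entries $1/4$ in positions $(i,i-2)$.

The vector $v_i=\sin\frac{i\pi}{n+1}$ satisfies $P'Av=\sin^2\!\big(\frac\pi{n+1}\big)v$. By concavity, $v_{i-j}\le(j+1)v_i$ for $0\le j<i$. Hence

$$(\bar D-r\bar L)^{-1}v\le2\sum_{j\ge0}2^{-j}(2j+1)\,v=12v.$$

The nonnegative matrix $\bar L_{r,w}=I-w(\bar D-r\bar L)^{-1}P'A$ thus satisfies $\bar L_{r,w}v\ge(1-12\pi^2/(n+1)^2)v$. The bound on its spectral radius follows.

(2) For an error $z$, put $z_0=z_{n+1}=0$ and $d_j=z_j-z_{j-1}$ for $1\le j\le n+1$. Then $\sum_jd_j=0$ and $\|z\|_A^2=\frac12\sum_jd_j^2$. The step $(j,\omega)$ changes $z_j$ by $-\omega(d_j-d_{j+1})/2$. It preserves $d_j+d_{j+1}$ and multiplies $d_j-d_{j+1}$ by $1-\omega$.

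Start from $z_j=\min\{j,n+1-j\}$. Then $d_j=\pm1$ and $\sum_jz_j=(n+1)^2/4$. A step with $\omega\in[0,2]$ replaces $d_j$ and $d_{j+1}$ by convex combinations of them. So $|d_j|\le1$ throughout, and each step changes $\sum_jz_j$ by at most 2.

At the end, $\sum_jd_j^2\le(n+1)/4$. By the Cauchy-Schwarz inequality,

$$\sum_jz_j=\sum_j\Big(\frac{n+2}2-j\Big)d_j\le\Big(\frac{(n+1)^3}{12}\cdot\frac{n+1}4\Big)^{1/2}=\frac{(n+1)^2}{\sqrt{48}}.$$

Since $\frac12\big(\frac14-\frac1{\sqrt{48}}\big)>\frac1{20}$, the assertion follows.

(3) For the same initial error, the residual is supported at $c=(n+1)/2$. After $s$ sweeps, the coordinates $z_j$ with $j\le c-s$ are unchanged. Hence $\sum_jd_j^2\ge c-s$, which forces $s\ge(n+1)/4$.

(4) For $k=1,2,4,\dots,(n+1)/2$ in turn, and for each odd multiple $c\le n$ of $k$, perform the step $(c,k)$ followed by

$$\Big(c-j,\ 2-\frac2{k-j+1}\Big),\quad j=1,\dots,k-1,$$

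and then the same steps with $c+j$ in place of $c-j$.

Assume inductively that $d_{c-k+1},\dots,d_{c+k}$ is constant on each of its two halves. We claim that these $2k-1$ steps make it constant. They are linear and preserve constant blocks, so it suffices to treat the values $1$ and $-1$.

The first step turns the central pair $(1,-1)$ into $(1-k,k-1)$. The step at $c-j$ turns the pair $(1,j-k)$ into $(j+1-k,0)$. So the left half becomes zero, and by symmetry the right half does too.

After the last level all $d_j$ are equal. Their sum is zero, so $z=0$. The number of steps is

$$\sum_k\frac{n+1}{2k}(2k-1)=(n+1)l-n.\qquad\square$$

**Table 1.** A schedule of 17 steps that solves the system exactly for $n=7$

| $k$ | steps $(j,\omega)$, in order |
|---|---|
| 1 | $(1,1),\ (3,1),\ (5,1),\ (7,1)$ |
| 2 | $(2,2),\ (1,1),\ (3,1),\ (6,2),\ (5,1),\ (7,1)$ |
| 4 | $(4,4),\ (3,\frac32),\ (2,\frac43),\ (1,1),\ (5,\frac32),\ (6,\frac43),\ (7,1)$ |

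**Remark 4.** In this example $K=O(n^3)$. Corollary 4.1 and Theorem 5.1(2) therefore show that $\omega=2$ is a threshold for symmetric nonsingular M-matrices with polynomially bounded $K$. For each fixed $\delta>0$, factors in $[1,2+\delta]$ halve the energy norm in $n(\log n)^{O(1)}$ steps on every such matrix, while factors in $[0,2]$ may need order $n^2$ steps. We do not know whether the factor $\log^4n$ in Theorem 4.1 can be removed, or whether a suitable schedule can be found in nearly linear time.

## References

1. A. Hadjidimos, *Accelerated overrelaxation method*, Math. Comp. **32** (1978), 149-157.
2. D. Noutsos, M. Tzoumas, *On optimal improvements of classical iterative schemes for Z-matrices*, J. Comput. Appl. Math. **188** (2006), 89-106.
3. G. Wang, N. Zhang, F. Tan, *Preconditioned AOR iterative method for Z-matrices*, J. Appl. Math. & Informatics **28** (2010), 1409-1418.
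4. L. Wang, Y. Song, *Preconditioned AOR iterative methods for M-matrices*, J. Comput. Appl. Math. **226** (2009), 114-124.
5. D. K. Salkuyeh, M. Hasani, F. P. A. Beik, *On the preconditioned AOR iterative method for Z-matrices*, arXiv:1106.5087.
6. D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
7. X. I. A. Yang, R. Mittal, *Acceleration of the Jacobi iterative method by factors exceeding 100 using scheduled relaxation*, J. Comput. Phys. **274** (2014), 695-708.
8. E. Ishiwata, Y. Muroya, *Improved SOR method with orderings and direct methods*, Japan J. Indust. Appl. Math. **16** (1999), 175-193.
9. D. A. Spielman, S.-H. Teng, *Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, arXiv:cs/0607105.
10. R. Kyng, S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, arXiv:1605.02353.
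11. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, arXiv:1811.10722.
12. A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, *Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications*, Proc. SODA, 2019.
13. J. A. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu, *A simple, combinatorial algorithm for solving SDD systems in nearly-linear time*, Proc. STOC, 2013.
14. M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput. **15** (1994), 547-565.
15. M. Ben-Or, R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. **21** (1992), 54-58.
16. H. Qian, S. S. Sapatnekar, *Stochastic preconditioning for iterative linear equation solvers*, arXiv:math/0609672.
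17. J. H. Halton, *Sequential Monte Carlo*, Proc. Cambridge Philos. Soc. **58** (1962), 57-78.
18. E. Cohen, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci. **55** (1997), 441-453.
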